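# Agnostic learning of halfspaces under arbitrary Gaussian mixtures in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with arbitrary label noise when the features follow an unknown mixture of $M$ Gaussian distributions in $\mathbb R^d$. No condition is placed on the weights, means or covariance matrices. Estimating such a mixture has statistical query complexity $d^{\Omega(M)}$, and we show that classification escapes this cost. For fixed $k$ and $\delta>0$, a rule with error at most $(1+\delta)\,\mathrm{opt}+\varepsilon$ can be learned in time polynomial in $d$, $M$ and $1/\varepsilon$, where $\mathrm{opt}$ is the smallest error of a function of $k$ halfspaces. The result covers several classes, general losses, truncated mixtures and contaminated mixtures. The algorithm does not cluster the data. It reweights the sample until all one-dimensional projections have nearly Gaussian moments, classifies the resulting subpopulation, and abstains elsewhere. These partial rules are then combined.

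## 1 Introduction

Let $(X,Y)$ be a labelled observation whose feature vector $X\in\mathbb R^d$ has distribution
$$P_X=\sum_{i=1}^M\pi_i\,\mathcal N(\mu_i,\Sigma_i).$$
All parameters are unknown. The components may overlap, and their covariance matrices may be singular. Nothing is assumed about $Y$, which need not be the component index. In agnostic learning, one uses independent copies of $(X,Y)$ to build a rule whose error is close to $\mathrm{opt}$, the smallest error in a reference class such as halfspaces.

Without assumptions on $P_X$, this problem is believed to be intractable even for a single halfspace (Daniely, 2016). For a single Gaussian it is well understood. Polynomial regression reaches error $\mathrm{opt}+\delta$ in time $d^{\mathrm{poly}(1/\delta)}$ (Kalai et al., 2008). For halfspaces through the origin, localization gives $O(\mathrm{opt})+\varepsilon$ in polynomial time (Awasthi et al., 2017). Daniely (2015) combined the two into a polynomial-time approximation scheme, with error $(1+\delta)\mathrm{opt}+\varepsilon$, for the uniform distribution on the sphere. He asked for extensions to other distributions and to functions of several halfspaces.

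Several recent works advance this programme. Multiclass linear classifiers and intersections of halfspaces under a Gaussian are treated by Diakonikolas et al. (2025b), and the former also by Diakonikolas et al. (2026b). Log-concave features are treated by Diakonikolas et al. (2026c), using partial learners. Closest to the present work, Diakonikolas et al. (2026a) use Gaussian partitioning to learn functions of halfspaces when $P_X$ is smooth with respect to the standard Gaussian.

General mixtures satisfy none of these assumptions. One component may lie in a hyperplane while another is spread across it, so the density ratio to any single Gaussian can be infinite. Positive results for mixtures have required nearby components (Balcan and Long, 2013) or a margin (Talwar, 2020). Alternatively, one can estimate the mixture first (Moitra and Valiant, 2010; Bakshi et al., 2022), but the exponent of $d$ then grows with $M$. This appears to be unavoidable for estimation: statistical query algorithms have complexity $d^{\Omega(M)}$ (Diakonikolas et al., 2017), and lattice assumptions exclude polynomial time (Bruna et al., 2021). To our knowledge, it was open whether even one halfspace can be learned to error $\mathrm{opt}+0.01$ in time polynomial in $d$ and $M$.

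We give an approximation scheme for all Gaussian mixtures and all functions of a fixed number of halfspaces, with running time polynomial in $d$, $M$ and $1/\varepsilon$. The proof has two new ingredients. First, any distribution that shares a fraction $1/M$ of its mass with some Gaussian contains a subpopulation of mass $M^{-O(1)}$ with certifiably near-Gaussian moments. Second, a randomized reweighting procedure finds a subpopulation with near-Gaussian moments with probability $M^{-O(1)}$. That subpopulation need not resemble any component, which is why the lower bounds for estimation do not apply.

The other tools have precedents. Sum-of-squares certificates and filtering were used for mixtures by Hopkins and Li (2018), Kothari et al. (2018) and Diakonikolas et al. (2018). The use of Talagrand's comparison theorem to obtain such certificates is due to Diakonikolas et al. (2025a). Decomposing a measure through Gaussian observations follows Eldan (2020). Checking moments before running a regression comes from testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023). Cascades of partial rules appear in Blum et al. (1998), and our last step is agnostic boosting in the spirit of Feldman (2010).

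Section 2 introduces the rules, the distributions and two notions of approximate normality. The main theorem and the algorithm are given in Section 3, followed by applications in Section 4 and a discussion in Section 5. The three supporting propositions are proved in the appendices.

## 2 Definitions

### 2.1 Rules and risks

An observation is a pair $(X,L)\in\mathbb R^d\times[0,1]^K$, where $L_a$ is the loss of decision $a$. Ordinary classification corresponds to $L_a=1\{Y\ne a\}$.

A *restricted rule* is a map $h:\mathbb R^d\to[0,1]^K$ with $|h(x)|:=\sum_ah_a(x)\le1$. It takes decision $a$ with probability $h_a(x)$ and otherwise abstains. The rule is *complete* if $|h|\equiv1$, and its risk is then $R(h)=\mathbb E\langle L,h(X)\rangle$.

Let $\mathcal A$ be the vector space of affine functions on $\mathbb R^d$. The reference class $\mathcal F_k$ consists of the functions
$$f(x)=g\big(1\{z_1(x)\ge0\},\dots,1\{z_k(x)\ge0\}\big),\qquad z_i\in\mathcal A,\quad g:\{0,1\}^k\to\{1,\dots,K\}.$$
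We write $R(f)=\mathbb EL_{f(X)}$ and $\mathrm{opt}=\inf_{f\in\mathcal F_k}R(f)$.

### 2.2 Gaussian covers

Gaussian distributions may be degenerate, and inequalities between measures are understood setwise.

**Definition 2.1.** The distribution $P_X$ is *$(M,\tau)$-covered* if
$$P_X\le\gamma_1+\dots+\gamma_M+\xi$$
for some Gaussian distributions $\gamma_i$ and some nonnegative measure $\xi$ of mass at most $\tau$. It *meets a Gaussian at level $M$* if there are a probability measure $\nu_0$ and a Gaussian $\gamma_0$ such that
$$\nu_0\le MP_X,\qquad \nu_0\le M\gamma_0.\tag{1}$$

A mixture of $M$ Gaussians is $(M,0)$-covered. Any distribution within total variation distance $\tau$ of it is $(M,\tau)$-covered.

### 2.3 Approximate normality

Fix an even integer $s\ge4$. We write $\mu[g]=\int g\,d\mu$, and $m_j$ for the $j$th moment of $\mathcal N(0,1)$.

**Definition 2.2.** A finitely supported distribution $D$ is *$\alpha$-regular* if $|D[z^j]-m_j|\le\alpha$ for all $j\le s$ and all $z\in\mathcal A$ with $D[z]=0$ and $D[z^2]=1$.

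The second notion treats the coefficients of $z$ as variables, so that $z(x)^l$ and $\mu[z^l]$ are polynomials of degree $l$ on $\mathcal A$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2s$ on $\mathcal A$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le s$. It defines a Euclidean seminorm $\|p\|=(\tilde{\mathbb E}p^2)^{1/2}$.

We write $p\preceq q$ when $q-p$ is a sum of squares. Lagrange's identity gives $(\mu[pq])^2\preceq\mu[p^2]\,\mu[q^2]$ for polynomials $p,q$ whose coefficients depend on the integration variable.

**Definition 2.3.** Let $B\ge1$. A distribution $\nu$ is *$(\eta,B)$-Gaussian* if there is a Gaussian $\gamma$ such that, with $v=\gamma[z^2]$, every pseudo-expectation and every $1\le l\le s$ satisfy
$$\big\|\nu[z^l]-\gamma[z^l]\big\|\le\eta\,(\tilde{\mathbb E}v^l)^{1/2},\tag{2}$$
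$$\int\big(\tilde{\mathbb E}z(x)^{2l}\big)^4\,d\nu(x)\le B\,(\tilde{\mathbb E}v^l)^4.\tag{3}$$

This property survives the removal of a small set. If $\nu$ is $(\eta,B)$-Gaussian and $\nu(A)\ge1-\vartheta\ge1/2$, then
$$\nu(\cdot\,|A)\ \text{ is }\ \big(\eta+\sqrt{2B\vartheta},\,2B\big)\text{-Gaussian}.\tag{4}$$
Indeed, the left side of (3) at most doubles. The function $1_A/\nu(A)-1$ has second moment at most $2\vartheta$, so Cauchy–Schwarz and (3) bound the change in $\nu[z^l]$ by $(2\vartheta B\,\tilde{\mathbb E}v^l)^{1/2}$.

## 3 Near-optimal classification rules

Running times count draws of observations, draws of uniform and Gaussian variables, and elementary operations on real numbers.

**Theorem 1.** *Fix $k$, $K$ and $\delta\in(0,1]$. There is an algorithm that, given $M$, $\varepsilon,\beta\in(0,1)$ and independent observations, runs in time polynomial in $d$, $M$, $1/\varepsilon$ and $\log(1/\beta)$. It returns a complete rule $h$ that can be evaluated within the same time bound. If $P_X$ is $(M,\tau)$-covered, then with probability at least $1-\beta$,*
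$$R(h)\le(1+\delta)(\mathrm{opt}+\tau)+\varepsilon.$$
*Neither $\tau$ nor the covering Gaussians need to be known.*

We first show that a suitable subpopulation exists, then how to find one, and finally how to classify with it.

### 3.1 Existence of a nearly Gaussian subpopulation

A probability vector on $\{1,\dots,n\}$ is identified with the corresponding weighted distribution on the sample.

**Proposition 1.** *There is $B=B(s)$ such that, for every $\eta>0$, the following holds with some $C=C(s,\eta)$. Suppose that $P_X$ meets a Gaussian at level $M\ge3$ and that $n\ge(dM)^C$. With probability at least $1/2$, a sample $X_1,\dots,X_n$ carries an $(\eta,B)$-Gaussian probability vector with entries at most $M^C/n$.*

The proof, in Appendix A, minimizes an entropy functional over pairs made of a subpopulation and a Gaussian. It is not constructive.

### 3.2 Finding a regular subpopulation

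The procedure below uses no labels. Its constants $\vartheta,c_1,p_0,\kappa,C_*$ depend on $(s,\alpha,B)$ and are fixed in Appendix B.

> **Algorithm 1.** Input: $x_1,\dots,x_n$ and $\Lambda\ge3$. Start from uniform weights $w$. Repeat the following steps, and declare failure after $n\Lambda^{C_*}$ iterations.
>
> 1. Put $A=\{i:w_i\ge\Lambda^{-2/\vartheta}/n\}$ and $D=w(\cdot\,|A)$. Choose an affine map $x\mapsto\bar x\in\mathbb R^{d'}$, one-to-one on the affine hull of the support of $D$, under which $D$ has mean zero and identity covariance. Consider the affine functions $z(x)=u\cdot\bar x$.
> 2. Among pseudo-expectations in $u$ with $\tilde{\mathbb E}[|u|^2r]=\tilde{\mathbb E}r$ for $\deg r\le2s-2$, maximize $\max_{j\le s}|\tilde{\mathbb E}D[z^j]-m_j|$ to within $\alpha/2$. If $d'=0$ or the value found is below $\alpha/2$, stop. In that case return $D$ if $\max_iD_i\le\Lambda^{C_*}/n$, and fail otherwise.
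> 3. Put $S(x)=\tilde{\mathbb E}z(x)^{2s}$. Let $T>0$ maximize $T^2D(S\ge T)$, and put $p=D(S\ge T)$.
> 4. If $p<p_0$, apply (a) with probability $1-p$ and (b) otherwise. If $p\ge p_0$, apply (a) or (c) with probability $1/2$ each. Then renormalize $w$.
>    - (a) Halve the weights on $\{i\in A:S(x_i)\ge T\}$.
>    - (b) Multiply by $p^{-1/2}$ the weights on $\{i\in A:S(x_i)\ge c_1T(p/(8B))^{1/4}\}$.
>    - (c) Draw $l$ uniformly from $\{1,\dots,s\}$, a centred Gaussian vector $(q_i)_{i\in A}$ with covariances $\tilde{\mathbb E}[z(x_i)^lz(x_{i'})^l]$, and an index $i_0\sim D$. Multiply by $e^\kappa$ the weights on $\{i\in A:q_i<q_{i_0}\}$.

Step 2 consists of $2s$ sum-of-squares relaxations over the sphere, each a semidefinite program of size $(d+1)^{O(s)}$. Their coefficients are polynomially bounded because $|\bar x_i|^2\le1/D_i$. The running time is therefore polynomial in $n$, $d$ and $\Lambda$, however badly the data are conditioned.

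**Proposition 2.** *For all $s,\alpha,B$ there is $\eta>0$ with the following property. Any vector returned by Algorithm 1 is $\alpha$-regular. If the points carry an $(\eta,B)$-Gaussian probability vector with entries at most $\Lambda/n$, the algorithm returns a vector with probability at least $\Lambda^{-C_*}$.*

The proof is in Appendix B. Let $\nu$ be the unknown vector. Until the algorithm stops, some update lowers $\mathrm{KL}(\nu\|w)$ by an amount $\Gamma$ and is drawn with probability $e^{-O(\Gamma)}$. The divergence starts at no more than $\log\Lambda$, so a run consisting only of such updates has probability $\Lambda^{-O(1)}$.

### 3.3 A restricted rule with controlled excess error

We want the excess loss over $f\in\mathcal F_k$, conditional on not abstaining, to be at most $\delta$. As in Mary-Huard et al. (2021, Appendix B), we express this conditional constraint as a sign condition on a linear functional:
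$$Q_f(h)=\mathbb E\big[\langle L,h(X)\rangle-(L_{f(X)}+\delta)\,|h(X)|\big].$$
Linearity lets us average restricted rules and apply them in succession.

**Proposition 3.** *Fix $k,K,\delta$. In time polynomial in $d$, $M$, $1/\varepsilon$ and $\log(1/\beta)$, one can learn and evaluate a restricted rule $h$ such that, for each $f\in\mathcal F_k$, with probability at least $1-\beta$:*

1. *$Q_f(h)\le\varepsilon$, whatever the distribution of $(X,L)$;*
2. *$\mathbb E[1-|h(X)|]\le\tau+\varepsilon$ if $P_X$ is $(M,\tau)$-covered.*

The proof is in Appendix C. Replacing abstentions by any decision gives a complete rule $H$ with
$$R(H)\le R(f)+\tau+\delta+2\varepsilon.\tag{5}$$

### 3.4 From additive to multiplicative error

We now prove Theorem 1. Put $\varepsilon'=\varepsilon/20$ and $b=\varepsilon'/K$, and fix $f\in\mathcal F_k$ with $R(f)\le\mathrm{opt}+\varepsilon'$. Let $e=(1/K,\dots,1/K)$.

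We maintain a score $F(x)\in\mathbb R^K$ with $\sum_aF_a=1$ and $F_a\ge-b$, starting from $F=e$. The potential is a smoothed form of the loss of Lee et al. (2004):
$$\Phi(F)=\mathbb E\sum_aL_a\,\phi(F_a(X)),\qquad\phi(t)=\int_{-\infty}^t\min\{1,(1+y/b)_+\}\,dy.$$
It is nonnegative and initially at most $2$. Define
$$W_a=L_a\phi'(F_a(X)),\qquad m=\mathbb E\langle W,e\rangle,\qquad m'=\mathbb E\max_aW_a,$$
so that $m\le m'\le Km$. All expectations used by the algorithm are estimated to within $\varepsilon'$.

In each round we first compute a complete rule $H$ satisfying
$$\mathbb E\langle W,H\rangle\le R(f)+\tau+\delta m/2+3\varepsilon'.\tag{6}$$
If the estimate of $m'$ is at most $2\varepsilon'$, then $H=e$ suffices. Otherwise $m'\ge\varepsilon'$. Keep each observation with probability $\max_aW_a$, and give it the loss vector $W/\max_aW_a$. The retained features have law at most $P_X/m'$, so this law is $(M\lceil1/\varepsilon'\rceil,\tau/m')$-covered. Apply (5) with both accuracy parameters equal to $\delta/(6K)$ and multiply by $m'$. Since $W\le L$, this gives (6).

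Next consider the two directions $V=H-e$ and $V=e-F$. Their coordinates sum to zero and have absolute value at most $2$. As $\phi'$ is $1/b$-Lipschitz,
$$\Phi(F+tV)\le\Phi(F)+t\,\mathbb E\langle W,V\rangle+2Kt^2/b.$$
If the estimate of $\mathbb E\langle W,V\rangle$ is below $-2\varepsilon'$ for either direction, take the step $t=b\varepsilon'/(4K)$. It lowers $\Phi$ by at least $b\varepsilon'^2/(8K)$. Then replace each coordinate $F_a(x)$ by $\max(F_a(x)-\theta(x),-b)$, where $\theta(x)\ge0$ makes the sum equal to one. This cannot increase $\Phi$, because $\phi$ is nondecreasing and vanishes on $(-\infty,-b]$.

After polynomially many rounds neither step is taken. At that point $\mathbb E\langle W,H\rangle\ge m-3\varepsilon'$ and $\mathbb E\langle W,F\rangle\le m+3\varepsilon'$. The first inequality and (6) give
$$m\le(1+\delta)(R(f)+\tau)+12\varepsilon'.$$
Return $h_a=(F_a)_+/\sum_{a'}(F_{a'})_+$. The denominator is at least one and $\phi'=1$ on $[0,\infty)$, so
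$$R(h)\le\mathbb E\sum_aW_a(F_a)_+\le\mathbb E\langle W,F\rangle+Kb\le(1+\delta)(\mathrm{opt}+\tau)+18\varepsilon'.$$
Each estimate and each call to Proposition 3 uses fresh observations, and a union bound controls the failure probability. Evaluating $F$ requires one evaluation of each stored rule $H$. $\square$

## 4 Applications

### 4.1 Mixtures under selection bias

Suppose that observations from a mixture of $M$ Gaussians are retained by an unknown mechanism, possibly depending on the labels, with overall probability at least $\sigma$. The retained features have law at most $\sum_i\lceil\pi_i/\sigma\rceil\gamma_i$, so this law is $(M+\lceil1/\sigma\rceil,0)$-covered.

Theorem 1 then gives error $(1+\delta)\mathrm{opt}+\varepsilon$ on the retained population, in time polynomial in $d$, $M$, $1/\sigma$ and $1/\varepsilon$. The reference class may consist of halfspaces with arbitrary intercepts, intersections of $k$ halfspaces, or $K$-class linear classifiers, for which $k=K(K-1)/2$.

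### 4.2 Simultaneous control of two error rates

Let $R_1,R_2$ be the risks of two loss vectors $L^{(1)},L^{(2)}$. These may count false positives and false negatives. They may also count wrong labels and rejections, with rejection treated as one of the $K$ decisions.

**Corollary 1.** *Suppose that $P_X$ is $(M,0)$-covered and that some $f\in\mathcal F_k$ satisfies $R_i(f)\le r_i$ for given levels $r_1,r_2$. Within a time bound of the form in Theorem 1, one can learn $h$ such that, with probability at least $1-\beta$,*
$$R_i(h)\le(1+\delta)r_i+\varepsilon,\qquad i=1,2.$$

*Proof.* Put $b_i=r_i+\varepsilon/2$. For $t$ in a grid of $[0,1]$ with mesh $\delta\varepsilon/16$, apply Theorem 1 with parameters $\delta/4$ and $\delta\varepsilon/8$ to the loss
$$\frac\varepsilon2\Big(\frac{t}{b_1}L^{(1)}+\frac{1-t}{b_2}L^{(2)}\Big).$$
The resulting rule has $tR_1/b_1+(1-t)R_2/b_2\le1+\delta/2$. Since $R_i/b_i\le2/\varepsilon$, for every $t\in[0,1]$ one of these rules achieves $1+5\delta/8$. By the minimax theorem, some convex combination achieves this bound for both ratios $R_i/b_i$. Estimate all ratios to within $\delta/8$ and choose the combination by linear programming. Both ratios are then at most $1+\delta$. $\square$

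### 4.3 A guarantee that can be checked

Part 1 of Proposition 3 needs no model assumption. Hence the completed rule has risk at most $R(f)+\delta+\varepsilon$ plus the abstention probability, which can be estimated from unlabelled data. A user can certify near-optimality in this additive sense without testing whether the features come from a Gaussian mixture.

## 5 Discussion

For a fixed approximation ratio, the number of mixture components enters the cost of agnostic classification only polynomially. Separation, minimum weights and condition numbers play no role.

The result is theoretical. The degree of the polynomial depends on $k$, $K$ and $\delta$, and we have not made it explicit. Polynomial dependence on $1/\delta$ is excluded under lattice assumptions even for $M=1$ (Diakonikolas et al., 2023). The learned rule is randomized, stores its training data, and generally lies outside $\mathcal F_k$.

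Gaussianity enters the algorithm's analysis because the first two moments of a projection determine all the others. Mixtures of unknown log-concave distributions would need a different certificate, and we leave that case open.

## References

Awasthi, P., M.-F. Balcan, and P. Long (2017): "The power of localization for efficiently learning linear separators with noise," *Journal of the ACM*, 63.

Bakshi, A., I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala (2022): "Robustly learning mixtures of $k$ arbitrary Gaussians," *STOC*.

Balcan, M.-F. and P. Long (2013): "Active and passive learning of linear separators under log-concave distributions," *COLT*.

Blum, A., A. Frieze, R. Kannan, and S. Vempala (1998): "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, 22.

Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021): "Continuous LWE," *STOC*.

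Daniely, A. (2015): "A PTAS for agnostically learning halfspaces," *COLT*.

Daniely, A. (2016): "Complexity theoretic limitations on learning halfspaces," *STOC*.

Diakonikolas, I., D. Kane, and A. Stewart (2017): "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*.

Diakonikolas, I., D. Kane, and A. Stewart (2018): "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," *STOC*.

Diakonikolas, I., D. Kane, and L. Ren (2023): "Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals," *ICML*.

Diakonikolas, I., S. Hopkins, A. Pensia, and S. Tiegel (2025a): "SoS certifiability of subgaussian distributions and its algorithmic applications," *STOC*.

Diakonikolas, I., G. Iakovidis, D. Kane, and N. Zarifis (2025b): "Robust learning of multi-index models via iterative subspace approximation," arXiv:2502.09525.

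Diakonikolas, I., G. Iakovidis, D. Kane, and M. Ma (2026a): "Gaussian partitioning for reliable learning of multi-index models," arXiv:2611.05264.

Diakonikolas, I., G. Iakovidis, and M. Ma (2026b): "Polynomial-time robust multiclass linear classification under Gaussian marginals," arXiv:2605.21428.

Diakonikolas, I., D. Kane, and M. Ma (2026c): "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961.

Eldan, R. (2020): "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields*, 176.

Feldman, V. (2010): "Distribution-specific agnostic boosting," *Innovations in Computer Science*.

Gollakota, A., A. Klivans, and P. Kothari (2023): "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," *STOC*.

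Hopkins, S. and J. Li (2018): "Mixture models, robustness, and sum of squares proofs," *STOC*.

Kalai, A., A. Klivans, Y. Mansour, and R. Servedio (2008): "Agnostically learning halfspaces," *SIAM Journal on Computing*, 37.

Kothari, P., J. Steinhardt, and D. Steurer (2018): "Robust moment estimation and improved clustering via sum of squares," *STOC*.

Lee, Y., Y. Lin, and G. Wahba (2004): "Multicategory support vector machines," *Journal of the American Statistical Association*, 99.

Mary-Huard, T., V. Perduca, M.-L. Martin-Magniette, and G. Blanchard (2021): "Error rate control for classification rules in multiclass mixture models," arXiv:2109.14235.

Moitra, A. and G. Valiant (2010): "Settling the polynomial learnability of mixtures of Gaussians," *FOCS*.

Rubinfeld, R. and A. Vasilyan (2023): "Testing distributional assumptions of learning algorithms," *STOC*.

Talagrand, M. (1987): "Regularity of Gaussian processes," *Acta Mathematica*, 159.

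Talwar, K. (2020): "On the error resistance of hinge-loss minimization," *NeurIPS*.

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Zinkevich, M. (2003): "Online convex programming and generalized infinitesimal gradient ascent," *ICML*.

## Appendix A: Proof of Proposition 1

Throughout, $G$ and $G'$ are independent standard Gaussian vectors. We use the following form of Talagrand's comparison theorem (Talagrand, 1987; Vershynin, 2018, Section 8.6).

*If a random vector $V$ satisfies $\|u\cdot V\|_{\psi_2}\le\sigma|u|$ for all $u$, then for every seminorm $N$ and every $p\ge1$,*
$$\big(\mathbb EN(V)^p\big)^{1/p}\le C\sigma\sqrt p\;\mathbb EN(G),\tag{7}$$
*where $C$ is an absolute constant.*

Let $\nu_0,\gamma_0$ satisfy (1). Conditions (2) and (3) are preserved by affine images, since composition with an affine map acts linearly on $\mathcal A$. We may thus work on the support of $\gamma_0$ and assume $\gamma_0=\mathcal N(0,I)$. Observations outside this support will receive weight zero. If the support is a point, take $\nu=\gamma=\nu_0$ and go to Step 4. In Steps 1–3, constants $C$ depend only on $s$.

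**Step 1: a variational problem.** Fix $\lambda\in(0,1]$. For a distribution $\nu$ and a nondegenerate Gaussian $\gamma=\mathcal N(\mu,\Sigma)$, define
$$\Xi(\nu,\gamma)=\lambda\,\mathrm{KL}(\nu\|\nu_0)+2\,\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}\big(\nu*\mathcal N(0,\Sigma)\,\big\|\,\gamma*\mathcal N(0,\Sigma)\big),$$
with $\Xi=\infty$ if $\mathrm{KL}(\nu\|\gamma)=\infty$.

Let $X\sim\nu$, $O=X+\Sigma^{1/2}G$ and $X'=(\mu+O)/2+(\Sigma/2)^{1/2}G'$. The chain rule gives
$$\Xi=\lambda\,\mathrm{KL}(\nu\|\nu_0)+\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}\big(\mathrm{law}(X,O)\,\|\,\mathrm{law}(X',O)\big).$$
Each term is nonnegative and lower semicontinuous in $(\nu,\mu,\Sigma)$, with the weak topology on $\nu$. Moreover $\Xi(\nu_0,\gamma_0)\le2\log M$.

On the set $\{\Xi\le2\log M\}$, the quantity $\mathrm{KL}(\nu\|\gamma_0)\le\mathrm{KL}(\nu\|\nu_0)+\log M$ is bounded, so the measures $\nu$ form a tight family. Jensen's inequality gives
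$$-2\log\int\sqrt{d\gamma\,d\gamma_0}\le\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu\|\gamma_0),$$
which confines $(\mu,\Sigma)$ to a compact set of nondegenerate parameters. Hence $\Xi$ has a minimizer $(\nu,\gamma)$, and
$$\mathrm{KL}(\nu\|\nu_0)\le(2/\lambda)\log M.\tag{8}$$
The functional is affine invariant. From now on we use coordinates in which $\gamma=\mathcal N(0,I)$, and $X\sim\nu$.

**Step 2: two consequences of minimality.** Fix a unit vector $u$.

First let $Z=1\{u\cdot X>t\}$ with $t\ge0$, and suppose $q=\mathbb P(Z=1)>0$. Let $\nu_Z$ be the conditional law of $X$ and $\mu_Z$ its mean. Recentring the Gaussian gives
$$\Xi\big(\nu_Z,\mathcal N(\mu_Z,I)\big)=\Xi(\nu_Z,\gamma)-\tfrac34|\mu_Z|^2.$$
On average over $Z$, conditioning raises each of the first two divergences in the definition of $\Xi$ by the entropy of $Z$, which is at most $q\log(e/q)$. By convexity it does not lower the third. Minimality therefore yields
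$$\tfrac34qt^2\le\tfrac34\mathbb E|\mu_Z|^2\le3q\log(e/q),$$
that is,
$$\mathbb P(u\cdot X>t)\le e^{1-t^2/4}.\tag{9}$$

Next let $Z=u\cdot X+\zeta$, with $\zeta$ an independent standard normal variable. Let $\nu_Z,\gamma_Z$ be the posteriors of $X$ under the priors $\nu,\gamma$. The Gaussian $\gamma_Z$ has covariance $\Sigma'=I-uu^\top/2$.

For any noisy observation $O$ of $X$, let $\mathsf K(O)$ be the divergence between its laws under $X\sim\nu$ and $X\sim\gamma$. By the chain rule, the three divergences in $\Xi(\nu_Z,\gamma_Z)$ have expectations
$$\mathrm{KL}(\nu\|\nu_0)+I(X;Z),\qquad\mathrm{KL}(\nu\|\gamma)-\mathsf K(Z),\qquad\mathsf K(Z,X+\Sigma'^{1/2}G)-\mathsf K(Z).$$
Minimality and $\mathsf K(Z)\ge0$ give
$$\mathsf K(Z,X+\Sigma'^{1/2}G)-\mathsf K(X+G)\le\lambda I(X;Z)\le\tfrac\lambda2\mathrm{Var}(u\cdot X)\le C\lambda.\tag{10}$$

Put $Z'=u\cdot X+\zeta/\sqrt2$. Both $(Z,X+\Sigma'^{1/2}G)$ and $(Z',X+G)$ have a sufficient statistic for $X$ with law $\mathcal N(X,(I+2uu^\top)^{-1})$. They therefore have the same value of $\mathsf K$, and the left side of (10) is the conditional divergence of $Z'$ given $X+G$.

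Under the prior $\gamma$, this conditional law is $\mathcal N(u\cdot(X+G)/2,1)$. The divergence of any law from a unit-variance Gaussian is at least half the squared difference of their means. Setting
$$U=\frac{X+G}{\sqrt2},\qquad r(U)=\mathbb E\Big[\frac{X-G}{\sqrt2}\,\Big|\,U\Big],$$
we obtain
$$\mathbb E\,(u\cdot r(U))^2\le C\lambda|u|^2\qquad\text{for all }u.\tag{11}$$

**Step 3: the moment inequalities.** Write $z(x)=a+u\cdot x$ and $b=|u|^2$, so that $v=a^2+b$. By the binomial expansion, $a^{2i}b^{l-i}\preceq v^l$.

Let $\omega$ be a sum of squares and let $j\ge1$ satisfy $\deg\omega+2j\le2s$. The function $x\mapsto\tilde{\mathbb E}[\omega(u\cdot x)^{2j}]$ is nonnegative, even and homogeneous. It is also convex, because its second directional derivatives are pseudo-expectations of sums of squares. Its $2j$th root is thus a seminorm. By (7) and (9), for $V=X$ and for $V=U$,
$$\mathbb E\big(\tilde{\mathbb E}[\omega(u\cdot V)^{2j}]\big)^4\le C\big(\mathbb E\,\tilde{\mathbb E}[\omega(u\cdot G)^{2j}]\big)^4\le C\big(\tilde{\mathbb E}[\omega b^j]\big)^4.\tag{12}$$
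Expand $z(X)^l$ by the binomial formula, and apply the triangle inequality and (12). This proves (3) with a constant depending only on $s$.

For (2), define $H_j(y)$ by $\exp(t\,u\cdot y-t^2b/2)=\sum_jH_j(y)t^j/j!$. The generating function gives
$$H_j=(u\cdot y)H_{j-1}-u\cdot\nabla H_{j-1},\qquad\mathbb EH_j(U)=2^{-j/2}\,\mathbb EH_j(X),$$
$$z(x)^l=\sum_{j=0}^l\binom lj\gamma[z^{l-j}]\,H_j(x).$$
Since $(X-G)/\sqrt2=U-\sqrt2G$, Gaussian integration by parts in $G$ shows that $\mathbb EH_j(U)=\mathbb E[H_{j-1}(U)\,u\cdot r(U)]$ for $j\ge1$.

Consequently, $\nu[z^l]-\gamma[z^l]$ is a linear combination, with coefficients depending only on $l$, of terms
$$\mathbb E[\Psi\;u\cdot r(U)],\qquad\Psi=a^ib^{i'}(u\cdot U)^j,\qquad i+2i'+j=l-1.$$
Inequality (11) compares quadratic forms, so it holds in the order $\preceq$. With Lagrange's identity,
$$\big(\mathbb E[\Psi\;u\cdot r(U)]\big)^2\preceq C\lambda\,b\,\mathbb E\Psi^2.$$
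By (12), the pseudo-expectation of the right side is at most $C\lambda\tilde{\mathbb E}v^l$. Thus $\nu$ is $(C\sqrt\lambda,C)$-Gaussian.

**Step 4: truncation and sampling.** By (1) and (8), $\mathrm{KL}(\nu\|P_X)\le(1+2/\lambda)\log M$. The negative part of a log-likelihood ratio has mean at most one, so
$$\nu\Big(\log\frac{d\nu}{dP_X}>t\Big)\le\frac{\mathrm{KL}(\nu\|P_X)+1}{t}.$$
Fix a small $\vartheta$, choose $t$ so that the right side equals $\vartheta$, and condition $\nu$ on the complementary event. The resulting law $\nu'$ has density $\omega\le M^{C(\lambda,\vartheta)}$ with respect to $P_X$. By (4), it is $(C\sqrt\lambda+C\sqrt\vartheta,C)$-Gaussian.

Set $\hat\nu_i=\omega(X_i)/\sum_j\omega(X_j)$. For each monomial $g(x)$ of degree at most $8s$, inequality (9) gives $P_X[\omega^2g^2]\le CM^{C(\lambda,\vartheta)}$. Apply Chebyshev's inequality and a union bound over these monomials, including $g=1$. For $n$ at least a sufficiently large power of $dM$, with probability at least $1/2$:

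- $\sum_j\omega(X_j)\ge n/2$, which gives the required bound on $\hat\nu_i$;
- all moments of $\hat\nu$ and $\nu'$ up to degree $8s$ differ by at most $\vartheta(d+1)^{-8s}$.

Any monomials $p,p'$ of degree $l$ in $(a,u)$ satisfy $\|p\|^2\le\tilde{\mathbb E}v^l$ and $|\tilde{\mathbb E}pp'|\le\tilde{\mathbb E}v^l$. Expanding (2) and (3) into monomials shows that replacing $\nu'$ by $\hat\nu$ increases each parameter by at most $\vartheta$.

Choose $\lambda$ and $\vartheta$ small in terms of $s$ and $\eta$. The second parameter remains bounded in terms of $s$ alone. $\square$

## Appendix B: Proof of Proposition 2

Evaluation at a unit vector is feasible in Step 2 of the algorithm, so every returned vector is $\alpha$-regular. It remains to bound the probability of success.

Let $\nu$ be the given $(\eta,B)$-Gaussian vector, with associated Gaussian $\gamma$, and put $\Pi=\mathrm{KL}(\nu\|w)$. Initially $\Pi\le\log\Lambda$. Multiplying the weights on a set $E$ by $e^t$ and renormalizing lowers $\Pi$ by
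$$t\,\nu(E)-\log\big(1+(e^t-1)w(E)\big).\tag{13}$$

All constants depend only on $(s,\alpha,B)$. We choose $c_1,p_0,c_2,\theta$ below, in that order, with $4\theta\le2^{-s/2}$. We then set
$$\eta=\frac\theta2,\qquad\kappa=\frac{\theta^2}{768B},\qquad\vartheta=\min\Big\{\frac{\eta^2}{2B},\frac\kappa4,\frac1{10}\Big\}.$$

**Claim.** *Suppose that $\Pi\le\log\Lambda$ and that the algorithm does not stop in Step 2. There is a number $\Gamma\ge\Gamma_0:=c\Lambda^{-2/\vartheta}/n$, determined before Step 4, with the following property. With probability at least $e^{-C\Gamma}$, the update lowers $\Pi$ by at least $\Gamma$ and raises $\log\max_iw_i$ by at most $C\Gamma$.*

The proposition follows from the claim. Since $\Pi\ge0$, induction on $\lfloor\Pi/\Gamma_0\rfloor$ shows that, with probability at least $e^{-C\Pi}\ge\Lambda^{-C}$, every update until the algorithm stops is of this kind. Such a run has at most $(\log\Lambda)/\Gamma_0$ updates and ends with $\max_iD_i\le2\Lambda^C/n$. It suffices to take $C_*$ large enough.

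**Preliminaries.** We have $w(A^c)\le\Lambda^{-2/\vartheta}\le\vartheta$. Data processing gives
$$\Pi\ge\nu(A^c)\,(2/\vartheta)\log\Lambda-\log2,$$
so $\nu(A^c)\le\vartheta$. By (4), $\nu'=\nu(\cdot\,|A)$ is $(2\eta,2B)$-Gaussian.

For the pseudo-expectation found in Step 2, put
$$N_D=D[S],\qquad N_\gamma=\tilde{\mathbb E}v^s,\qquad N=N_D+N_\gamma.$$
The sequences $\tilde{\mathbb E}v^l$ and $\tilde{\mathbb E}D[z^{2l}]$, for $0\le l\le s$, start at one. They are log-convex, because $v^{l-1}(v-t)^2$ and $D[z^{2l-2}(z^2-t)^2]$ are sums of squares for all real $t$. Since $\tilde{\mathbb E}D[z^2]=1$, it follows that
$$N_D\ge1,\qquad\tilde{\mathbb E}v^l\le N,\qquad\tilde{\mathbb E}D[z^{2l}]\le N^{l/s}.\tag{14}$$

Write $a=\gamma[z]$ and $b=v-a^2$, which is a sum of squares. As $s$ is even, $\gamma[z^s]^2$ is a combination of all the terms $a^{2i}b^{s-i}$ with coefficients at least one. Hence
$$\|\gamma[z^s]\|^2\ge2^{-s}N_\gamma.\tag{15}$$
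By (2) and Jensen's inequality, $\nu'[S]\ge\|\nu'[z^s]\|^2\ge2^{-s-2}N_\gamma$. By (3), $\nu'[S^4]\le2BN_\gamma^4$. The Paley–Zygmund inequality then provides $c_1=c_1(s,B)>0$ such that
$$\nu'(S\ge c_1N_\gamma)\ge c_1.\tag{16}$$
Finally, the choice of $T$ implies
$$D(S\ge t)\le pT^2/t^2\quad(t>0),\qquad N_D\le2T,\qquad p\ge\Lambda^{-2/\vartheta}/n.\tag{17}$$

**Case 1: $\nu'(S\ge T)\le p/4$.** By (13), update (a) lowers $\Pi$ by at least
$$(1-\vartheta)\frac p2-\frac p4\log2\ge\frac p4=:\Gamma.$$
It raises $\log\max_iw_i$ by at most $p$. We will have $p_0\le1/2$, so its probability is $1-p\ge e^{-2p}$ if $p<p_0$, and $1/2$ otherwise. The claim holds in both situations.

Outside Case 1, Markov's inequality applied to $S^4$ gives
$$N_\gamma\ge T\,(p/(8B))^{1/4}.\tag{18}$$

**Case 2: (18) holds and $p<p_0$.** By (16), the set $E$ in update (b) has $\nu(E)\ge c_1/2$. By (17), it has $w(E)\le\sqrt{8Bp}/c_1^2$. The decrease (13) is at least
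$$\frac{c_1}4\log\frac1p-\log\Big(1+\frac{\sqrt{8B}}{c_1^2}\Big).$$
Choose $p_0\le1/2$ so that this exceeds $\Gamma:=(c_1/8)\log(1/p)$ for all $p<p_0$. The update has probability $p$ and raises $\log\max_iw_i$ by at most $\frac12\log(1/p)$, as required.

**Case 3: (18) holds and $p\ge p_0$.** By (17) and (18), $N_\gamma\ge c_2N$ for a constant $c_2\in(0,1]$. We first show that, for $\theta$ small enough, some $l\le s$ satisfies
$$\Delta:=\|\nu'[z^l]-D[z^l]\|\ge\theta\sqrt N.\tag{19}$$

Suppose not. Then (2) and (14) give
$$\|\gamma[z^l]-D[z^l]\|\le2\theta\sqrt N\qquad(1\le l\le s).\tag{20}$$
Lagrange's identity gives $D[z^s]^2\preceq D[z^2]D[z^{2s-2}]$. Since $D[z^2]=|u|^2$, it follows from (14) that $\|D[z^s]\|^2\le N^{1-1/s}$. Combining this with (15) and (20),
$$2^{-s/2}\sqrt{c_2}\le N^{-1/(2s)}+2\theta.$$
If $4\theta\le2^{-s/2}\sqrt{c_2}$, we obtain $N\le N_0:=(2^{s+2}/c_2)^s$. The cases $l=1,2$ of (20) now give
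$$\|a\|\le2\theta\sqrt{N_0},\qquad\|v-1\|\le2\theta\sqrt{N_0}.$$

For $j\le s$, the moment $\gamma[z^j]$ is a polynomial in $(a,v)$ whose value at $(0,1)$ is $m_j$. Thus
$$\gamma[z^j]-m_j=a\,r_1+(v-1)\,r_2,$$
where $r_1,r_2$ are fixed linear combinations of terms $a^iv^{i'}$ with $i+2i'\le s$. Each term satisfies $\|a^iv^{i'}\|^2\le\tilde{\mathbb E}v^{i+2i'}\le N_0$. Cauchy–Schwarz and (20) yield
$$|\tilde{\mathbb E}D[z^j]-m_j|\le C(s)\,\theta N_0\qquad(j\le s).$$
For $\theta$ small enough this is below $\alpha/2$, so the algorithm would have stopped. This proves (19).

Now suppose that update (c) is drawn with this $l$, which happens with probability $1/(2s)$. The variable $D[q]-\nu'[q]$ is centred Gaussian with variance $\Delta^2$. By (3) and (14), $D[q^2]+\nu'[q^2]$ has expectation at most $3BN$. With probability at least $1/8$, therefore,
$$D[q]-\nu'[q]\ge\Delta/2,\qquad D[q^2]+\nu'[q^2]\le24BN.$$
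Let $t_*$ maximize $\nu'(q\le t)-D(q\le t)$, with maximum $\kappa'$. For every $y>0$,
$$\frac\Delta2\le\int\big(\nu'(q\le t)-D(q\le t)\big)\,dt\le2y\kappa'+\frac{24BN}y.$$
Optimizing over $y$ and using (19) gives $\kappa'\ge\kappa$. In particular, $D(q>t_*)\ge\kappa$.

With probability at least $\kappa/2$, the index $i_0$ satisfies both $q_{i_0}>t_*$ and $D(t_*<q<q_{i_0})\le\kappa/2$. The set $E=\{q<q_{i_0}\}$ then has $\nu'(E)-D(E)\ge\kappa/2$, and so
$$\nu(E)-w(E)\ge\kappa/2-\vartheta\ge\kappa/4.$$
By Hoeffding's lemma, the decrease (13) with $t=\kappa$ is at least $\kappa^2/4-\kappa^2/8=:\Gamma$. This event has probability bounded below by a constant, and $\log\max_iw_i$ rises by at most $\kappa$. The claim is proved. $\square$

## Appendix C: Proof of Proposition 3

**Step 1: polynomial approximation.** We show that there are $s$ and $\alpha$, depending only on $(k,K,\delta)$, with the following property. For every $\alpha$-regular $D$ and every $f\in\mathcal F_k$, some polynomials $F_1^*,\dots,F_K^*$ of degree at most $s$ satisfy
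$$\sum_a\big\|F_a^*-1\{f=a\}\big\|_{L^2(D)}\le\delta/4.\tag{21}$$

Fix $\delta'>0$ and let $Z\sim\mathcal N(0,1)$. Polynomials are dense in $L^{2k}(\mathcal N(0,1))$. We can therefore choose a finite grid $-\infty=t_0<\dots<t_r=\infty$ and polynomials $p_i$ such that
$$\mathbb P(t_i\le Z\le t_{i+1})<\delta'^{2k},\qquad\mathbb E\big|p_i(Z)-1\{Z\ge t_i\}\big|^{2k}<\delta'^{2k}.$$

For $s$ large and $\alpha$ small, these inequalities hold for every finitely supported variable whose first $s$ moments are within $\alpha$ of the Gaussian ones. Otherwise there would be a sequence of counterexamples whose moments all converge to those of $Z$. It would converge to $Z$ in law, with every power uniformly integrable. The integrands have polynomial growth and finitely many discontinuities, so their expectations would converge, a contradiction.

A halfspace is either constant on the support of $D$ or of the form $\{z\ge t\}$ with $D[z]=0$ and $D[z^2]=1$. Its indicator is thus within $2\delta'$ of a polynomial in $L^{2k}(D)$.

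Each $1\{f=a\}$ is a sum of at most $2^k$ products of $k$ such indicators or their complements. By Hölder's inequality, each product is approximated in $L^2(D)$ to within $(1+2\delta')^k-1$. Taking $\delta'$ small and $s\ge k\max_i\deg p_i$ proves (21).

**Step 2: one restricted rule.** Given $M'\ge3$, take $B$ from Proposition 1 and $\eta$ from Proposition 2. Run Algorithm 1 on $X_1,\dots,X_n$ with $\Lambda=M'^C$, where $C$ is the constant of Proposition 1, and put $\Lambda'=\Lambda^{C_*}$.

Suppose it returns $D$. Let $\varphi$ be an orthonormal basis in $L^2(D)$ of the polynomials of degree at most $s$, so that $D[|\varphi|^2]\le(d+1)^s$. For a matrix $\Theta$ with $K$ rows, write $F=\Theta\varphi(X_i)$ and define the convex loss
$$\ell_i(\Theta)=D_i\Big(\sum_aL_{i,a}|F_a|+\Big|1-\sum_aF_a\Big|\Big).$$
Run online gradient descent (Zinkevich, 2003) on $\ell_1,\dots,\ell_n$, starting from $\Theta_1=0$. Let $h_i$ be the probability vector proportional to $(|F_a|)_a$ at the iterate $\Theta_i$, taken uniform if $F=0$. It depends only on the features, the internal random variables and $L_1,\dots,L_{i-1}$. Considering separately $\sum_a|F_a|\ge1$ and $\sum_a|F_a|<1$ shows that
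$$D_i\langle L_i,h_i\rangle\le\ell_i(\Theta_i).$$

The squared norms of the subgradients sum to at most
$$4K\sum_iD_i^2|\varphi(X_i)|^2\le\frac{4K\Lambda'(d+1)^s}n=:g^2.$$
The matrix $\Theta^*$ representing $F^*$ in (21) has Frobenius norm at most $2$, and $\sum_i\ell_i(\Theta^*)\le\sum_iD_iL_{i,f(X_i)}+\delta/2$. With step size $2/g$, the regret against $\Theta^*$ is at most $2g$. Choose $n$ polynomially large, so that Proposition 1 applies and $2g\le\delta/2$. Then, for every sequence of losses,
$$\sum_iD_i\big(\langle L_i,h_i\rangle-L_{i,f(X_i)}-\delta\big)\le0.\tag{22}$$

We turn this into a random restricted rule $h$. Store the $n$ observations, a uniform index $I$ and the internal random variables of Algorithm 1. On a query $x$, replace $X_I$ by $x$ and run the procedure above. Return $h(x)=0$ on failure, and $h(x)=(nD_I/\Lambda')\,h_I$ otherwise. The loss $L_I$ is never used.

When a fresh observation is inserted in position $I$, the resulting sample is i.i.d. and independent of $I$. Averaging (22) therefore gives
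$$\mathbb E\,Q_f(h)\le0,\qquad\mathbb E|h(X)|=\frac{\mathbb P(\text{Algorithm 1 succeeds})}{\Lambda'},$$
where the expectations include the stored data. If $P_X$ meets a Gaussian at level $M'$, Propositions 1 and 2 bound the second quantity below by $\rho:=1/(2\Lambda'^2)$.

Now average polynomially many independent copies of $h$. By Hoeffding's inequality, with any prescribed confidence, the average has $Q_f$ below any prescribed inverse polynomial. If $P_X$ meets a Gaussian at level $M'$, it also takes a decision with probability at least $\rho/2$.

**Step 3: the cascade.** Take $M'=3M/\varepsilon$ and $J=\lceil(2/\rho)\log(1/\varepsilon)\rceil$. We build at most $J$ rules $h^{(1)},h^{(2)},\dots$. Put
$$r_j(x)=\prod_{i<j}\big(1-|h^{(i)}(x)|\big),\qquad e_j=\mathbb E\,r_j(X).$$
At round $j$, estimate $e_j$ to within $\varepsilon/3$. If the estimate is at most $2\varepsilon/3$, stop; in that case $e_j\le\varepsilon$. Otherwise $e_j\ge\varepsilon/3$, and rejection sampling efficiently produces observations from $P^{(j)}=r_jP/e_j$, where $P$ is the law of $(X,L)$. Apply Step 2 to this distribution to obtain $h^{(j)}$ with $Q_f^{(j)}(h^{(j)})\le\varepsilon/J$.

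The final rule is $h=\sum_jr_jh^{(j)}$. By linearity,
$$Q_f(h)=\sum_je_j\,Q_f^{(j)}(h^{(j)})\le\varepsilon,$$
which proves part 1.

For part 2, suppose that $P_X$ is $(M,\tau)$-covered and that $e_j>\tau+\varepsilon$. Taking densities with respect to $\gamma_1+\dots+\gamma_M+\xi$, we can write
$$r_jP_X=P_1+\dots+P_M+P_0,\qquad P_i\le\gamma_i\ \ (i\ge1),\qquad P_0\le\xi.$$
Some $P_i$ with $i\ge1$ has mass at least $\varepsilon/M$. Its normalization shows that $P_X^{(j)}$ meets a Gaussian at level $M'$, so $e_{j+1}\le(1-\rho/2)e_j$. Since $(1-\rho/2)^J\le\varepsilon$, the final abstention probability is at most $\tau+\varepsilon$.

A union bound over the rounds gives confidence $1-\beta$. Each $h^{(j)}$ is evaluated from its own stored sample, so both training and evaluation take polynomial time. $\square$
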